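# A ONE-STEP PROOF OF THE LOCAL SUPERLINEAR CONVERGENCE OF THE MULTI-SECANT METHOD

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Coleman and Li [4] introduced the multi-secant method for solving

$$F(x)=0 \tag{1}$$

on $p$ processors, where $F:R^n\to R^n$ is differentiable with Jacobian $J(x)$. In [5, Theorem 2] they proved that it converges q-superlinearly to a root $x^*$, provided that $J$ is Lipschitz continuous near $x^*$, $J(x^*)$ is nonsingular, and the initial point and matrix are close enough to $x^*$ and $J(x^*)$.

This note derives their theorem from one inequality about a single step. We exhibit a nonnegative function of the current point and matrix which, once it is small, decreases at each step by at least one tenth of the squared ratio of successive errors. These ratios are therefore square summable, and so tend to zero. No preliminary proof of linear convergence is needed, and no result of quasi-Newton theory is used.

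We first recall the method. The column indices $1,\dots,n$ are partitioned into sets $I(1),\dots,I(p)$, one for each processor. The partition in [5] is cyclic, but any partition will do. For a matrix $M$, we write $M_{I(j)}$ for $M$ with the columns outside $I(j)$ set to zero.

Given a point $x$ and a Jacobian approximation $B$, the next point is

$$x^+=x+s,\qquad\text{where } Bs=-F(x). \tag{2}$$

Let $s^j$ be $s$ with the components in $I(1)\cup\dots\cup I(j)$ set to zero, so that $s^0=s$ and $s^p=0$. For $j=1:p$ put

$$d^j=s^{j-1}-s^j,\qquad y^j=F(x+s^{j-1})-F(x+s^j).$$

(Node $0$ of [5] is our node $p$. Its secant pair is $d^p=s^{p-1}$, $y^p=F(x+s^{p-1})-F(x)$.) Thus $d^j$ is the part of $s$ supported on $I(j)$, and $s=\sum_j d^j$. Since $B_{I(j)}d^j=Bd^j$, the update of [5] is

$$B^+=B+\sum_{j:\,d^j\neq0}\frac{(y^j-Bd^j)(d^j)^T}{(d^j)^Td^j}. \tag{3}$$

For $p=1$ this is Broyden's method [1]. The vectors $d^j$ have disjoint supports and are therefore orthogonal. Hence

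$$B^+d^j=y^j\ \text{ for all } j,\qquad B^+v=Bv\ \text{ if } v\perp d^1,\dots,d^p. \tag{4}$$

This is all that we use about the update.

**2. Local and Superlinear Convergence.** The earlier proofs known to us for nonlinear $F$ and full steps, even for $p=1$, have two stages, as in Broyden, Dennis and Moré [3]. An induction first establishes linear convergence while controlling the accumulated deterioration of $B$. The matrix estimate is then revisited and summed, with the help of the linear rate, to obtain superlinear convergence. In [5] the first stage combines a bounded deterioration lemma with Theorem 5.1 of Dennis and Moré [6]. The second applies a further argument from [6] to a subsequence for each block, and then invokes the Dennis–Moré characterization of superlinear convergence. Lin, Ye and Zhang [8, Lemmas 1 and 2] obtain an explicit rate for $p=1$, also in two stages.

Several of our ingredients come from earlier work. The orthogonal splitting of the Frobenius norm in (11) below is classical and also underlies Lemma 1 of [5]. Telescoping it is the standard way to treat linear $F$; see Broyden [2] and Moré and Trangenstein [9]. For Broyden's method, rates of the form $(C/k)^{k/2}$ appear in [2] for linear $F$, in Griewank [7] with a line search, and in [8], whose scaled matrix error we adopt. Rodomanov and Nesterov [10] use a potential that mixes a matrix error with a measure of distance to the solution, for greedy updates that contract the matrix error by a fixed factor.

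What we add is that the two stages become one if the *squared* distance to $x^*$ is added to the *squared* matrix error. The decrease that (11) provides in one step then pays in advance for the deterioration in the next.

*Assumptions:* Let $D\subset R^n$ be open and convex, and let $x^*\in D$ satisfy $F(x^*)=0$, with $J_*=J(x^*)$ nonsingular. Suppose there are constants $\gamma_j>0$ such that

$$\|J(z)_{I(j)}-(J_*)_{I(j)}\|_F\le\gamma_j\|z-x^*\|,\qquad z\in D,\quad j=1:p. \tag{5}$$

These are the assumptions of [5], except that the Lipschitz condition is required only at $x^*$. Unmarked norms are 2-norms. Fix $\rho>0$ such that the closed ball of radius $\rho$ about $x^*$ lies in $D$, and put

$$\beta=\|J_*^{-1}\|,\qquad L_j=\beta\gamma_j,\qquad L^2=\sum_{j=1}^pL_j^2 .$$

The nonlinear part of $F$ is measured by $G(z)=J_*^{-1}F(z)-(z-x^*)$. We have $G(x^*)=0$ and $G'(z)=J_*^{-1}(J(z)-J_*)$, so (5) gives

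$$\|G'(z)_{I(j)}\|\le L_j\|z-x^*\|,\qquad \|G'(z)\|\le L\|z-x^*\|,\qquad z\in D. \tag{6}$$

We use these bounds through the mean value inequality $\|G(z+d)-G(z)\|\le\sup_{0\le\tau\le1}\|G'(z+\tau d)d\|$.

For a pair $(x,B)$ define

$$r=\|x-x^*\|,\qquad E=J_*^{-1}B-I,\qquad V=\|E\|_F^2+10L^2r^2 .$$

The same quantities for $(x^+,B^+)$ are written $r^+,E^+,V^+$. Let $q=r^+/r$, with $q=0$ if $r=0$.

**LEMMA 1.** *Let $F$ satisfy the assumptions above. If $r\le\rho/3$ and $V\le 1/10$, then $B$ is nonsingular, the step (2), (3) evaluates $F$ only in $D$, and*

$$V^+\le V-\frac{q^2}{10}. \tag{7}$$

*Proof.* From $V\le1/10$ we get $\|E\|\le1/3$ and $Lr\le1/10$. In particular $B=J_*(I+E)$ is nonsingular. If $r=0$, then $s=0$ and nothing changes, so assume $r>0$. Multiplying $Bs=-F(x)$ by $J_*^{-1}$ gives

$$(I+E)s=-(x-x^*)-G(x),\qquad\text{that is,}\qquad x^+-x^*=-Es-G(x). \tag{8}$$

By (6), $\|G(x)\|\le Lr^2$, so the first equation yields $\|s\|\le\frac32\cdot\frac{11}{10}\,r\le2r$. All the points $x+s^j$, and the segments joining them, therefore lie within $3r\le\rho$ of $x^*$.

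The vectors $u^j=d^j/\|d^j\|$, taken over those $j$ with $d^j\ne0$, are orthonormal, and $s$ lies in their span. Put $a^2=\sum\|Eu^j\|^2$ with $a\ge0$. The Cauchy–Schwarz inequality gives $\|Es\|\le a\|s\|\le2ar$. The second equation in (8) now shows that $q\le2a+Lr$, and hence

$$q^2\le5(a^2+L^2r^2). \tag{9}$$

By (4), $E^+d^j=J_*^{-1}y^j-d^j=G(x+s^{j-1})-G(x+s^j)$. Since $d^j$ is supported on $I(j)$, (6) gives

$$\|E^+u^j\|\le3L_jr. \tag{10}$$

Also by (4), $E^+$ and $E$ agree on vectors orthogonal to all the $u^j$. Extend the $u^j$ to an orthonormal basis and compute both Frobenius norms in that basis. Using (10) and then (9), we obtain

$$\begin{aligned}
\|E^+\|_F^2&=\|E\|_F^2-a^2+\sum\|E^+u^j\|^2\\
&\le\|E\|_F^2-a^2+9L^2r^2\ \le\ V-\frac{q^2}{5}.
\end{aligned} \tag{11}$$

Finally,

$$10L^2(r^+)^2=10L^2r^2q^2\le Vq^2\le\frac{q^2}{10}. \tag{12}$$

Adding (11) and (12) gives (7). ∎

**THEOREM 2.** *Let $F$ satisfy the assumptions above, and set $\epsilon=\min\{\rho/3,\ 1/(20L)\}$ and $\delta=1/(4\beta)$. If*

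$$\|x^{(0)}-x^*\|<\epsilon,\qquad\|B^{(0)}-J(x^*)\|_F<\delta,$$

*then the sequence $\{x^{(k)}\}$ generated by (2), (3) is well defined and converges q-superlinearly to $x^*$. Moreover, if $r_k,V_k,q_k$ are the values of $r,V,q$ at iteration $k$, then*

$$\sum_{k=0}^\infty q_k^2\le10V_0\le1,\qquad\quad r_k\le\Big(\frac{10V_0}{k}\Big)^{k/2}r_0\quad(k\ge1). \tag{13}$$

*Proof.* Initially $r_0\le\rho/3$ and $V_0\le\frac1{16}+\frac1{40}<\frac1{10}$. The hypotheses of Lemma 1 pass from each iterate to the next: (7) gives $V^+\le V$, and since $V^+\ge0$ it also gives $q^2\le10V\le1$, so that $r^+\le r$. The sequence is therefore well defined, and (7) holds at every step.

Summing (7) gives the first bound in (13). Hence $q_k\to0$, and since $r_{k+1}=q_kr_k$, the sequence converges q-superlinearly to $x^*$. The second bound in (13) follows from the first by the arithmetic–geometric mean inequality applied to $q_0^2,\dots,q_{k-1}^2$. ∎

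*Note:* The partition was arbitrary, so Theorem 2 also covers the generalized method mentioned in [5], in which each processor updates several blocks of columns. Taking $p=1$ gives a one-stage proof of the local q-superlinear convergence of Broyden's method. In that case (6) needs only the 2-norm in (5), which is the Lipschitz hypothesis of [8].
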